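\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lvert#1\rvert}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\cin}{{c_{\mathrm{in}}}}
\newcommand{\cout}{{c_{\mathrm{out}}}}
\newcommand{\Bin}{{B_{\mathrm{in}}}}
\newcommand{\Bout}{{B_{\mathrm{out}}}}

\title{The Critical Load of a Network of Stochastic Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

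\maketitle

\begin{abstract}
A slotted ring on which circulating traffic has priority over entering traffic
is known to be stable as soon as every cell has load below one. We determine
how much of this guarantee survives when rings are connected, through unbounded
on-ramp queues, into a network in which each vehicle makes at most $h\geq2$
rides. Every such network is positive recurrent if all cell loads are at most
\[
	\rho^*(h)=\frac{\log\bigl(h/(h-1)\bigr)}{1+\log\bigl(h/(h-1)\bigr)} .
\]
This constant cannot be improved. For each $\rho>\rho^*(h)$ we construct a
transient network of $h$ sufficiently large rings, with all loads below~$\rho$,
in which no vehicle visits a ring twice. For two roundabouts that are each
visited at most once, the largest load that guarantees stability is therefore
$\log2/(1+\log2)\approx0.409$.

\medskip\noindent
{\sc Keywords.} Fluid models $\diamond$ Interconnected rings $\diamond$
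Multiclass queueing networks $\diamond$ Roundabouts $\diamond$ Subcritical
instability
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns networks that are built from slotted rings. Vehicles wait
in on-ramp queues, enter a ring when the cell in front of them is vacant, ride
along it without stopping, and then either leave the system or join another
on-ramp queue. For a single ring that each vehicle enters once, this is a
version of the roundabout model of~\cite{SBKM}. Storm, Kager, Mandjes and
Borst~\cite{SKMB} proved that this single ring is stable (positive recurrent)
exactly when every cell has load below~$1$. However, cars commonly pass through
several roundabouts, and packets through several bridged rings, so it is
natural to ask how far their theorem extends.

Our main contribution is an exact answer in terms of the maximal number~$h$ of
rides that a vehicle makes. For $h\geq2$, the largest load that guarantees
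stability of every such network is
\begin{equation}\label{eq:rhostar}
	\rho^*(h):=\frac{\log\bigl(h/(h-1)\bigr)}{1+\log\bigl(h/(h-1)\bigr)} ,
\end{equation}
so that $\rho^*(2)\approx0.409$, $\rho^*(3)\approx0.288$ and
$\rho^*(4)\approx0.223$. The guarantee does not depend on the number or the
sizes of the rings, or on the lengths of the rides. The matching examples use
exactly $h$ rings, which are large and are joined by many roads. Allowing a
single transfer per vehicle thus lowers the guaranteed capacity from $100\%$ to
less than~$41\%$.

\bigskip

Rings are exceptional in the stability theory of queueing networks. A
subcritical ring is stable under every work-conserving policy in the
deterministic~\cite{TG,Bouillard}, fluid~\cite{DW}, adversarial~\cite{AAFLLK}
and discrete-time stochastic~\cite{Bradley} settings. Beyond the ring,
subcritical priority networks can be unstable~\cite{LK,RS}, and networks with
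long routes can be unstable at arbitrarily low load~\cite{Bramson94,BGL}.
Goel~\cite{Goel} showed that two interconnected cycles already suffice for
instability at some subcritical load, provided that an adversary injects the
packets and the service discipline is suitably chosen. We have neither of these
freedoms: arrivals are Bernoulli, every service takes one unit of time, and the
priorities are dictated by the geometry.

The closest positive results bound the load in terms of the number~$d$ of links
on a route. Lotker, Patt-Shamir and Ros\'en~\cite{LPR} proved that all greedy
protocols are stable at adversarial rates up to $1/(d+1)$, and Charny and
Le~Boudec~\cite{CLB} obtained delay bounds for FIFO networks at loads below
$1/(d-1)$. For rings these thresholds vanish as the rides get longer. The
underlying busy-period argument can be adapted to count queues instead of
links, and then gives stability below $1/(h+1)$; see Remark~\ref{rem:crude}. The
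true threshold lies strictly between $1/(h+1)$ and~$1/h$. To our knowledge it
has not been identified before for any $h\geq2$.

\bigskip

Both halves of our proof use fluid models~\cite{RS,Dai}. For stability we trace
busy periods backwards in time, as in~\cite{TG,SKMB}, and close a fixed-point
bound, as in~\cite{CLB,LPR}. The additional ingredient is that a long wait at an
on-ramp is incompatible with a large backlog upstream of it. Iterating this
trade-off along a ring produces the logarithm in~\eqref{eq:rhostar}. For
instability we construct a travelling wave of congestion that makes the
trade-off almost tight at every on-ramp. Blocking a flow in order to release it
as a burst is the mechanism of~\cite{LK,RS}, and closing a long chain of
amplifying stages into a loop is an idea from~\cite{LPR,BGL}. Our wave serves
the nearest exit first, an order that also appears in the worst-case
trajectories of network calculus~\cite{Bouillard}. Here that order has to be
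produced by the placement of the on-ramps.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:main} states the
main theorem. The fluid model is set up in Section~\ref{sec:fluid} and used in
Section~\ref{sec:stable} to prove stability. We build the unstable networks in
Section~\ref{sec:construction} and prove their transience in
Section~\ref{sec:transient}. Section~\ref{sec:related} treats three variants,
and Section~\ref{sec:conclusion} lists some open questions.

\emph{Notation.} Vectors are columns, $\norm{\cdot}$ is the $L^1$-norm, $I$ is
the identity matrix, and $a^+:=\max(a,0)$. Logarithms are natural. Statements
about the rate (derivative) of a Lipschitz function are meant almost
everywhere.

\section{Model description}
\label{sec:model}

A \emph{ring network} consists of finitely many rings with $L$ cells in total.
We write $i+k$ and $i-k$ for the cells $k$ positions after and before cell~$i$
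on its ring. A cell holds at most one vehicle, and has an on-ramp queue of
unlimited size. There are finitely many vehicle classes. Class~$c$ has an entry
cell~$e(c)$, an arrival probability $p_c\in[0,1)$, and exit
probabilities~$q_{ic}$, not all zero, for the cells~$i$ of the ring that
contains~$e(c)$. Time is discrete, and each step consists of the following
simultaneous updates, in which all random choices are independent.

\begin{description}
\item[Entering.] If cell~$i$ is empty and its queue is not, the first vehicle
	in the queue moves to cell~$i+1$.
\item[Riding.] A class-$c$ vehicle in cell~$i$ leaves the ring with
	probability~$q_{ic}$, and otherwise moves to cell~$i+1$.
\item[Transferring.] A class-$c$ vehicle that leaves from cell~$i$ either
	departs from the network, or takes a new class~$c'$ and joins the queue
	at~$e(c')$. The law of this choice depends only on $i$ and~$c$.
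\item[Arriving.] For each~$c$, a new class-$c$ vehicle joins the queue
	at~$e(c)$ with probability~$p_c$.
\end{description}

Queues are first-in first-out, and simultaneous arrivals are ranked by a fixed
order of the classes. With one ring, one class per cell and no transfers, this
is the model of~\cite{SKMB}.

Let $P_{cc'}$ be the probability that a ride of class~$c$ ends in a transfer to
class~$c'$. If $P_{cc'}>0$, we call $c$ a \emph{predecessor} of~$c'$. The
network has \emph{depth at most~$h$} if $P^h=0$, that is, if no vehicle makes
more than $h$ rides. This holds in particular when there are $h$ rings and no
vehicle visits a ring twice. All networks in this paper have finite depth.

The contents of the cells and queues form a Markov chain~$X(\cdot)$. We write
$\norm{x}$ for the number of vehicles in state~$x$, and note that only finitely
many states have a given value of~$\norm{x}$. The empty state can be reached
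from every state. We restrict the chain to the states that can be reached from
the empty state, which makes it irreducible, and we call the network
\emph{stable} if the chain is positive recurrent.

\section{Critical load and main result}
\label{sec:main}

A class-$c$ vehicle that leaves its queue at time~$t$ occupies cell $e(c)+k$ at
time $t+k$ for $k=1,\dots,D_c$, where the \emph{ride length} $D_c\geq1$ is a
random variable with a geometric tail. We say that the vehicle \emph{uses} cell
$e(c)+k$ at time $t+k$ for $k=0,1,\dots,D_c$. At any time, a cell is used by at
most one vehicle, and by exactly one if its queue is non-empty. The expected
number of uses of cell~$i$ in a ride of class~$c$ is
\[
	m_{ic}:=\sum_{k\geq0\colon e(c)+k=i}\PP(D_c\geq k).
\]
The \emph{nominal rates} of the classes and the \emph{loads} of the cells are
\[
	\lambda:=(I-P^\top)^{-1}p,\qquad
	\rho_i:=\sum\nolimits_c m_{ic}\lambda_c,\qquad
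	\bar\rho:=\max\nolimits_i\rho_i .
\]
Classes with $\lambda_c=0$ never appear, so we assume that all $\lambda_c$ are
positive. In this notation, the main theorem of~\cite{SKMB} says that the
single ring is stable if and only if $\bar\rho<1$.

\begin{theorem}[Main result]\label{thm:main}
Let $h\geq2$, and let $\rho^*(h)$ be given by~\eqref{eq:rhostar}.
\begin{enumerate}
\item[(a)] Every ring network of depth at most~$h$ with
	$\bar\rho\leq\rho^*(h)$ is stable.
\item[(b)] For every $\rho\in(\rho^*(h),1)$ there is a network of $h$ rings
	with $\bar\rho<\rho$ whose Markov chain is transient. In this network all
	routes are deterministic, no two classes share an on-ramp, and every
	vehicle visits each ring at most once, for less than one lap. Moreover,
	$\norm{X(t)}\to\infty$ almost surely, and
	$\liminf_{t\to\infty}\norm{X(t)}/t>0$ with positive probability. These
	conclusions persist under all sufficiently small changes of the arrival
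	probabilities.
\end{enumerate}
\end{theorem}

If the transfers in the network of part~(b) are replaced by external arrivals
at the same rates, then all loads stay the same, and the rings become
independent and stable by~\cite{SKMB}. The instability therefore cannot be seen
by examining the rings one at a time.

\section{The fluid model}
\label{sec:fluid}

In the following definition, $Q_c$ is the amount of class~$c$ in its queue,
$T_c$ is the amount that has entered the ring, and $Y_i$ is the idle time of
cell~$i$.

\begin{definition}
A \emph{fluid solution} on $[0,H]$ is a pair of continuous functions $(Q,T)$
with $T(0)=0$ such that
\begin{align}
	&Q(t)=Q(0)+p\,t-(I-P^\top)\,T(t)\geq0, \label{F1}\\
	&\text{all $T_c(t)$ and all $Y_i(t):=t-\textstyle\sum_c m_{ic}T_c(t)$ are
		non-decreasing,} \label{F2}\\
	&\text{$Y_{e(c)}$ is constant on every interval on which $Q_c>0$.}
		\label{F3}
\end{align}
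\end{definition}

Since $m_{e(c)c}\geq1$, each $T_c$ is Lipschitz with constant~$1$. We call its
derivative the \emph{rate} of class~$c$. A uniform limit of fluid solutions is
again a fluid solution. As in~\cite{SKMB}, we work with the residual work of the
cells. Put
\[
	Z:=(I-P^\top)^{-1}Q,\qquad R_i:=\sum\nolimits_c m_{ic}Z_c .
\]
Thus $Z_c$ is the amount of fluid in the network that has yet to make a ride of
class~$c$. We have $0\leq Q_c\leq Z_c\leq R_{e(c)}$, and \eqref{F1} gives
\begin{equation}\label{eq:ZR}
	Z_c(t)=Z_c(0)+\lambda_ct-T_c(t),\qquad
	R_i(t)=R_i(0)-(1-\rho_i)\,t+Y_i(t).
\end{equation}

Let $\hQ_c(t)$ be the number of queued class-$c$ vehicles in the Markov chain at
time~$t$. The next lemma is a quantitative form of the usual fluid limit
theorem~\cite{Dai}. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:approx}
For all $H,\Gamma,\varepsilon>0$ there are $C,\eta>0$ with the following
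property. If $N\geq1$ and $\norm{X(0)}\leq\Gamma N$, then with probability at
least $1-C/N$ there is a fluid solution $(Q,T)$ on $[0,H]$ such that
\[
	\sup\nolimits_{t\leq H}\,
	\bigl\lvert N^{-1}\hQ(\floor{Nt})-Q(t)\bigr\rvert\leq\varepsilon .
\]
This remains true, with the same fluid model, if the chain is run with arrival
probabilities~$p'$ that satisfy $\norm{p'-p}\leq\eta$.
\end{lemma}

\section{Proof of stability}
\label{sec:stable}

Consider a network of depth at most~$h$ with $\sigma:=1-\bar\rho>0$. We split
the load of cell~$i$ according to the distance travelled, by writing
$\rho_i=\sum_{k\geq0}x_{ik}$ with
\[
	x_{ik}:=\sum_{c\colon e(c)=i-k}\lambda_c\,\PP(D_c\geq k),
	\qquad\text{and we set}\qquad
	\Pi:=\max_i\prod_{k\geq0}\Bigl(1+\frac{x_{ik}}{\sigma}\Bigr).
\]

\begin{lemma}\label{lem:ring}
Suppose that a fluid solution satisfies $R_i(s)\leq\sigma W$ for all cells~$i$
and all $s\in[u,t]$. Put $E:=0$ if $t>u+hW$, and $E:=\max_cZ_c(u)/\lambda_c$
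otherwise. Then
\[
	R_i(t)\leq\sigma\,(1-\Pi^{-1})\,(E+hW)\qquad\text{for all cells~$i$.}
\]
\end{lemma}

\begin{proof}
Write $z_c:=Z_c/\lambda_c$. We first show that for every class~$c$,
\begin{equation}\label{eq:tradeoff}
	z_c(t)\leq E+hW-R_{e(c)}(t)/\sigma .
\end{equation}
Start from $(c_0,t_0):=(c,t)$. Given $(c_j,t_j)$, let $t_{j+1}$ be the last
time in $[u,t_j]$ at which $Q_{c_j}$ vanishes, or $t_{j+1}:=u$ if there is no
such time. By \eqref{F3} and~\eqref{eq:ZR}, $R_{e(c_j)}$ decreases at rate at
least~$\sigma$ on $[t_{j+1},t_j]$, and $z_{c_j}$ increases at rate at most~$1$.
Hence
\begin{equation}\label{eq:step}
	z_{c_j}(t_j)-z_{c_j}(t_{j+1})\leq t_j-t_{j+1}
	\leq W-R_{e(c_j)}(t_j)/\sigma\leq W .
\end{equation}
If $t_{j+1}=u$, we stop. Otherwise $Q_{c_j}(t_{j+1})=0$, so that
$Z_{c_j}=\sum_{c'}P_{c'c_j}Z_{c'}$ at time~$t_{j+1}$. If $c_j$ has no
predecessor, then $z_{c_j}(t_{j+1})=0$ and we stop. If it has one, then the
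inequality $\sum_{c'}P_{c'c_j}\lambda_{c'}\leq\lambda_{c_j}$ shows that some
predecessor $c_{j+1}$ satisfies $z_{c_{j+1}}(t_{j+1})\geq z_{c_j}(t_{j+1})$, and
we continue.

Since $P^h=0$, we stop after at most $h$ steps. By~\eqref{eq:step} we cannot
reach time~$u$ if $t>u+hW$, so in all cases the final value of~$z$ is at
most~$E$. Adding up the inequalities~\eqref{eq:step}, and keeping the negative
term for $j=0$ only, gives~\eqref{eq:tradeoff}.

Now fix a cell~$i$, and define
\[
	y_k:=\sum_{c\colon e(c)=i-k}Z_c(t)\,\PP(D_c\geq k),\qquad
	U_k:=E+hW-\frac1\sigma\sum_{j\geq k}y_j .
\]
Then $\sum_{k\geq0}y_k=R_i(t)$. Because $\PP(D_c\geq j)\leq\PP(D_c\geq j-k)$, we
also have $\sum_{j\geq k}y_j\leq R_{i-k}(t)$. Applying~\eqref{eq:tradeoff} to
the classes that enter at $i-k$ therefore yields $y_k\leq x_{ik}U_k$, and so
\[
	U_{k+1}=U_k+y_k/\sigma\leq(1+x_{ik}/\sigma)\,U_k .
\]
Here $U_0=E+hW-R_i(t)/\sigma\geq0$, and $U_k\to E+hW$ as $k\to\infty$. It
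follows that $E+hW\leq\Pi\,U_0$, which is the claim.
\end{proof}

\begin{proposition}\label{prop:stable}
A ring network of depth at most~$h$ with $\bar\rho<1$ is stable if
$\kappa:=h\,(1-\Pi^{-1})<1$.
\end{proposition}

\begin{proof}
Let $E_0:=2\max_c\lambda_c^{-1}$, and fix an integer $H>hE_0/(1-\kappa)^2$.
Take a fluid solution on $[0,H]$ with $\norm{Q(0)}\leq2$. No vehicle takes the
same class twice, so $Z_c(0)/\lambda_c\leq E_0$ for all~$c$. Let $\sigma W_0$ be
the maximum of all $R_i$ over $[0,H]$. Lemma~\ref{lem:ring} with $u=0$ gives
$W_0\leq E_0+\kappa W_0$, that is, $W_0\leq E_0/(1-\kappa)$.

Put $W_j:=\kappa^jW_0$, $u_0:=0$ and $u_{j+1}:=u_j+hW_j$. Then
$u_j\leq hW_0/(1-\kappa)<H$ for all~$j$. If all $R_i\leq\sigma W_j$ on
$[u_j,H]$, then Lemma~\ref{lem:ring} and continuity show that all
$R_i\leq\sigma W_{j+1}$ on $[u_{j+1},H]$. Hence $R(H)=0$, and so $Q(H)=0$.

Next, start the chain in a non-empty state~$x$ and apply Lemma~\ref{lem:approx}
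with $N=\norm{x}$, $\Gamma=1$ and $\varepsilon=1/4$. With probability at least
$1-C/N$ we obtain $\norm{X(NH)}\leq N/4+L$. Since the number of arrivals per
step is bounded, $\norm{X(NH)}/N$ is bounded by a constant in any case. Thus
\[
	\E_x\norm{X(H\norm{x})}\leq\norm{x}/2
	\qquad\text{for all but finitely many~$x$.}
\]
We now use Foster's criterion in the form of~\cite[Theorem~8.6]{Robert}: an
irreducible chain is positive recurrent if there are a function $f\geq0$,
constants $K,\gamma>0$ and an integrable stopping time $\tau\geq1$ such that
$\E_xf(X(\tau))\leq f(x)-\gamma\,\E_x\tau$ when $f(x)>K$, the set
$\{f\leq K\}$ is finite, and $\E_xf(X(1))<\infty$ on this set. These conditions
hold with $f(x)=\norm{x}$, $\tau=\max(H\norm{X(0)},1)$ and $\gamma=1/(2H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The condition $\bar\rho\leq\rho^*(h)$ means that
$\bar\rho/\sigma\leq\log(h/(h-1))$. Since $1+x<e^x$ for $x>0$, we have
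$\Pi<e^{\bar\rho/\sigma}\leq h/(h-1)$. Hence $\kappa<1$.
\end{proof}

\begin{remark}\label{rem:crude}
For $h=1$ we always have $\kappa<1$, so Proposition~\ref{prop:stable} contains
the sufficiency part of the theorem of~\cite{SKMB}. If the last term
in~\eqref{eq:tradeoff} is dropped, one only obtains
$R_i(t)\leq\bar\rho\,(E+hW)$. This is in essence the argument of~\cite{CLB,LPR},
and it leads to the condition $\bar\rho<1/(h+1)$.
\end{remark}

\section{Construction of the unstable networks}
\label{sec:construction}

From now on we fix $h\geq2$ and $\rho\in(\rho^*(h),1)$. We first describe a
family of networks on $h$ rings. We then define a \emph{schedule}, which is a
timetable for one cycle of growing congestion in such a network, and we show
that a schedule exists at a load below~$\rho$.

\subsection{Carriers and feeders}

On the rings we place a number of disjoint \emph{lines}, each followed by an
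unused cell. A line is a sequence of consecutive \emph{blocks} of cells. There
are two kinds of classes, and every class has an entry cell of its own. We
write $B(c)$ for the block that contains~$e(c)$.

A \emph{carrier}~$c$ \emph{crosses} one or more consecutive blocks of a line,
starting with~$B(c)$. It rides from $e(c)$ to the final cell of the last of
these blocks, and there it departs from the network. A carrier has no external
arrivals. It has a prescribed nominal rate~$\lambda_c\in(0,1)$ and a
\emph{holding route}, which is a non-empty sequence of blocks $B_1,\dots,B_j$
such that $B_1,\dots,B_j,B(c)$ lie on different rings.

The vehicles of carrier~$c$ are supplied by $M$ identical \emph{strands}, where
$M$ is a large integer. A strand consists of $j$ \emph{feeder} classes, one in
each block of the holding route. Its vehicles arrive at the feeder in~$B_1$ with
probability $\lambda_c/M$, pass through the feeders in order, and then transfer
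to~$c$. Every feeder has ride length~$1$, so it uses two cells.

In the direction of travel, a block consists of the entry cells of the carriers
that start in it, then a separate pair of cells for each of its feeders, and
then one final cell. Consequently, a feeder never obstructs another class, while
it has to yield to all the carriers that cross its block. The network has the
structural properties listed in Theorem~\ref{thm:main}(b), and all $m_{ic}$ are
$0$ or~$1$.

\subsection{Schedules}

In the intended evolution, each class~$c$ stops at a time~$s_c$, restarts at a
time~$u_c$, and has made up for the interruption at a time~$v_c$. Given
$s_c<u_c<v_c$, its rate is thus
\begin{equation}\label{eq:f}
	f_c(t):=\begin{cases}
		0 & \text{if $s_c<t<u_c$},\\
		\lambda_c\,(v_c-s_c)/(v_c-u_c) & \text{if $u_c<t<v_c$},\\
		\lambda_c & \text{otherwise}.
	\end{cases}
\end{equation}
We call the middle value the \emph{burst rate} of~$c$.

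\begin{definition}\label{def:schedule}
A \emph{schedule with load $\mu<1$} assigns to each block~$B$ a \emph{pulse}
$[a_B,b_B]$, where $0\leq a_B<b_B$, and to each carrier~$c$ times
$s_c<u_c<v_c$, in such a way that the following hold.
\begin{enumerate}
\item[(S1)] The carriers that cross a block~$B$ have total nominal rate
	$\mu_B\leq\mu$. They satisfy $[u_c,v_c]\subset[a_B,b_B]$, and their
	rates~$f_c$ add up to~$1$ on $[a_B,b_B]$.
\item[(S2)] The intervals $[u_c,v_c]$ of the carriers that start in~$B$, taken
	in the order of their entry cells, partition $[a_B,b_B]$ from left to
	right. Along each line, $a_B$ is strictly increasing.
\item[(S3)] For each carrier~$c$ other than the carrier $\cin$ of~(S4), the
	pulses of the blocks on its holding route partition $[s_c,a_{B(c)}]$ from
	left to right.
\item[(S4)] There are carriers $\cin$ and $\cout$, each of which is the only
	carrier on a line that consists of one block, $\Bin$ and $\Bout$
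	respectively. The pulse of $\Bout$ is $[\omega,\omega+4]$, where
	$\omega=\max_{B\neq\Bout}b_B$, and $0=a_\Bin<b_\Bin<\omega$. The holding
	route of $\cin$ is the single block $\Bout$, and $s_\cin=-1$. The holding
	route of $\cout$ is also a single block, and $s_\cout>0$.
\end{enumerate}
\end{definition}

These conditions do not involve~$M$. By~(S3), the only feeders in $\Bout$ are
the $M$ feeders of~$\cin$. We call them the \emph{feedback feeders}. One should
think of $[-1,0]$ as the pulse that $\Bout$ had in the previous cycle, so that a
cycle makes this pulse four times as long.

\begin{proposition}\label{prop:schedule}
There is a network of the above form on $h$ rings that has a schedule with load
$\mu<\rho$.
\end{proposition}

The proof takes up the next two subsections.

\subsection{The travelling wave}
\label{sec:wave}

For an integer $n\geq1$ and a real number $\gamma>1$, put $d:=(h-1)n$ and
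$g_m:=1+\gamma+\dots+\gamma^{m-1}$. Define $\mu\in(0,1)$ by
\begin{equation}\label{eq:mu}
	\frac{\mu}{1-\mu}=\gamma^{d+n-1}\sum_{k=0}^{n-1}\frac1{g_{d+k}} .
\end{equation}
As $\gamma\downarrow1$, the right-hand side tends to
$\sum_{m=(h-1)n}^{hn-1}1/m$, and this sum tends to $\log(h/(h-1))$ as
$n\to\infty$. Since $\rho>\rho^*(h)$, we can fix $n$ and $\gamma$ such that
$\mu<\rho$. For $0\leq k<n$ we set
\[
	F_k:=(1-\mu)\,\gamma^{d+n-1}/g_{d+k},\qquad r_k:=F_k-F_{k+1}>0,
	\qquad\text{where $F_n:=0$.}
\]
By~\eqref{eq:mu}, $\sum_{k<n}F_k=\mu$. We also introduce the times
\[
	\tau_y:=\tau_*+\tfrac14\mu^4\gamma^{y-d}\quad(y\in\Z),
	\qquad\text{where }\tau_*:=\mu+\tfrac12\mu^2+\tfrac14\mu^3 .
\]
In this subsection it only matters that the increments of $\tau_y$ grow by the
factor~$\gamma$.

Consider first an infinite line with blocks $y\in\Z$, and give block~$y$ the
pulse $[\tau_y,\tau_{y+n}]$. In block~$y$ start the carriers
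$(y,0),\dots,(y,n-1)$, with their entry cells in this order. The carrier
$c=(y,k)$ crosses the blocks $y,\dots,y+k$, and has
\[
	\lambda_c=r_k,\qquad s_c=\tau_{y-d},\qquad
	u_c=\tau_{y+k},\qquad v_c=\tau_{y+k+1}.
\]
The idea is that its vehicles are held on the other rings until time~$\tau_y$,
and are then held at their own on-ramp by the shorter rides that enter just
upstream.

\begin{lemma}\label{lem:wave}
The infinite line satisfies {\rm(S1)} and~{\rm(S2)}.
\end{lemma}

\begin{proof}
Condition~(S2) is immediate. By~\eqref{eq:f}, the burst rate of $(y,k)$ is
\[
	w_k:=r_k\,\frac{\tau_{y+k+1}-\tau_{y-d}}{\tau_{y+k+1}-\tau_{y+k}}
	=r_k\,\frac{g_{d+k+1}}{\gamma^{d+k}} .
\]
We use the identity $g_{m+1}=g_m+\gamma^m$. For $k\leq n-2$ it gives
$r_k=F_k\gamma^{d+k}/g_{d+k+1}$, so that $w_k=F_k$. For $k=n-1$ it gives
\[
	w_{n-1}=F_{n-1}\bigl(1+g_{d+n-1}/\gamma^{d+n-1}\bigr)=F_{n-1}+1-\mu .
\]

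The carriers that cross block~$y$ are $(y+j-k,k)$ for $0\leq j\leq k<n$. Those
with a given value of~$j$ have total nominal rate $\sum_{k\geq j}r_k=F_j$. They
all stop before time~$\tau_y$, and they all burst during
$[\tau_{y+j},\tau_{y+j+1}]$, which lies in the pulse of block~$y$. The total
nominal rate is therefore $\sum_jF_j=\mu$, and for $0\leq m<n$ the total rate
during $[\tau_{y+m},\tau_{y+m+1}]$ is
\[
	\sum_{j<m}F_j+\sum_{k\geq m}w_k=\sum_{j<n}F_j+1-\mu=1 . \qedhere
\]
\end{proof}

We now cut out a finite line. Choose $K\geq d$ so large that
$\mu\,(\tau_{K+n}-\tau_K)\geq4$, and keep the blocks $0,\dots,K$. Carriers that
would ride beyond block~$K$ depart at the end of that block. At the other end,
for each $0\leq k<n$ we merge the carriers $(y,k-y)$ with $k-n<y\leq0$ into one
carrier, again called $(0,k)$. It starts in block~$0$ and crosses the blocks
$0,\dots,k$. Its nominal rate is the sum~$F_k$ of the merged rates, its times
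$u_c$ and $v_c$ are the common values $\tau_k$ and $\tau_{k+1}$, and its
time~$s_c$ is the average of the times $\tau_{y-d}$ with weights $r_{k-y}/F_k$.

By~\eqref{eq:f}, from time $\tau_0$ on the rate of the new carrier is the sum of
the rates of the merged ones. Hence the finite line still satisfies (S1)
and~(S2). We put one copy of it on each of the $h$ rings, which we number
modulo~$h$.

For $y\geq d$, the holding route of the carrier $(y,k)$ on ring~$\ell$ has
$h-1$ blocks. Its $i$th block is block $y-d+(i-1)n$ of the copy on ring
$\ell+i$. The pulses of these blocks partition $[\tau_{y-d},\tau_y]$, as (S3)
requires. It remains to provide holding routes for the carriers with $y<d$, and
to arrange~(S4).

\subsection{Starting the wave and closing the loop}

Let $B$ be a block with pulse $[a,b]$, and let $0<b'-b\leq\mu\,(b-a)$. A
\emph{relay} from~$B$ is a new line on a different ring, consisting of one block
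with pulse $[b,b']$ and one carrier~$c$. This carrier has holding route~$B$ and
\[
	\lambda_c=\frac{b'-b}{b'-a}\leq\mu,\qquad (s_c,u_c,v_c)=(a,b,b').
\]
Its burst rate is~$1$, so the new block and its carrier satisfy (S1)--(S3).

We let $\Bout$ be a relay on ring~$1$ from block~$K$ of the copy on ring~$2$,
with pulse $[\omega,\omega+4]$, where $\omega:=\tau_{K+n}$. This is allowed by
the choice of~$K$. We let $\Bin$ be a block on ring~$2$ with pulse $[0,\mu]$,
defined as a relay from $\Bout$ as if the pulse of $\Bout$ were $[-1,0]$.

Finally, let $c=(y,k)$ be a carrier with $0\leq y<d$ on one of the copies, and
write $[a,b]:=[s_c,\tau_y]$. Then $\tau_*<a<b\leq\tau_*+\mu^4/4$. With
$a':=\mu+\mu^2/2$, consider the two sequences of intervals
\[
	[0,\mu],\ [\mu,a],\ [a,b]
	\qquad\text{and}\qquad
	[0,\mu],\ [\mu,a'],\ [a',a],\ [a,b].
\]
We have $a-\mu\in[\mu^2/2,\mu^2]$, $a-a'\in[\mu^3/4,\mu^3/2]$ and
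$b-a\leq\mu^4/4$. So in both sequences each interval is at most $\mu$ times as
long as the one before, and both can be realized by a chain of relays that
starts from~$\Bin$. By changing rings either two or three times, we can make the
chain end on a ring other than that of~$c$, even when $h=2$. We add such a chain
and take its last block as the holding route of~$c$.

Now (S1)--(S3) hold everywhere. All pulses other than that of $\Bout$ end by
time~$\omega$, and we have $b_\Bin=\mu<\omega$ and $s_\cout=\tau_K>0$. So (S4)
holds too, and Proposition~\ref{prop:schedule} is proved. \qed

\section{Proof of transience}
\label{sec:transient}

In this section we only use that the network has a schedule with load
$\mu<\rho$. We show that the schedule describes a fluid solution, that no other
fluid solution has the same initial state, and that small errors are erased at
the end of the cycle.

\subsection{The scheduled solution}

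We first extend the schedule to the feeders. For a feeder~$c$ in block~$B$, let
$s_c$ be the stopping time~$s$ of the carrier that it supplies, let $u_c:=b_B$,
and choose $v_c$ such that the burst rate in~\eqref{eq:f} equals $1-\mu_B$. That
is,
\[
	v_c-u_c=\lambda_c\,(u_c-s_c)/(1-\mu_B-\lambda_c).
\]
For the feedback feeders we take $u_c:=0$ instead of $u_c:=b_B$.

Let $\Delta\in(0,1]$ be a lower bound for the gaps between the distinct numbers
among the pulse endpoints and the times $s_c,u_c,v_c$ of the carriers. Feeders
have nominal rate at most $1/M$, so we can fix $M$ so large that
\begin{equation}\label{eq:M}
	\bar\rho\leq\mu+1/M<\rho,
	\qquad\text{and}\qquad
	v_c-u_c<\Delta\quad\text{for all feeders~$c$.}
\end{equation}
We make one modification to~\eqref{eq:f}: for $\cin$ and the feedback feeders we
set $f_c:=0$ after time~$\omega$. For $0\leq t\leq\omega+4$ we then define
\[
	T^\circ_c(t):=\int_0^tf_c(s)\,ds,\qquad
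	Z^\circ_c(t):=\int_{-1}^t\bigl(\lambda_c-f_c(s)\bigr)\,ds,\qquad
	Q^\circ:=(I-P^\top)Z^\circ .
\]
Let $q^*$ be the vector that gives the mass $\lambda_\cin/M$ to each feedback
feeder and no mass to any other class.

\begin{lemma}\label{lem:solution}
The pair $(Q^\circ,T^\circ)$ is a fluid solution on $[0,\omega+4]$ with
$Q^\circ(0)=q^*$ and $Q^\circ(\omega+4)=4q^*$. If $c$ is not a feedback feeder,
then $Q^\circ_c(t)>0$ if and only if $a_{B(c)}<t<v_c$.
\end{lemma}

\begin{proof}
Apart from the modification after time~$\omega$, the function $Z^\circ_c$ is a
tent. It vanishes outside $(s_c,v_c)$, rises with slope~$\lambda_c$ until~$u_c$,
and falls linearly until~$v_c$. Let $c$ be a class other than a feedback feeder,
and put $B:=B(c)$. If $c$ is the first feeder of its strand, then
$Q^\circ_c=Z^\circ_c$ and $s_c=a_B$, so the last claim is clear.

Otherwise $Q^\circ_c$ is the tent of~$c$ minus the sum of the tents of its
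predecessors. By (S3) and~(S4), this sum agrees with the tent of~$c$ up to time
$a_B\leq u_c$. It then falls linearly, and by~\eqref{eq:M} it reaches zero before
time $a_B+\Delta\leq v_c$. Since the tent of~$c$ is concave on $[a_B,v_c]$, the
difference is positive on $(a_B,v_c)$ and zero elsewhere. The modification does
not affect $Q^\circ_\cin$. It gives each feedback feeder the mass
$(t-\omega)\lambda_\cin/M$ at times $t\geq\omega$. This proves the last claim and
the stated initial and final values. It also proves~\eqref{F1}, because
$(I-P^\top)\lambda=p$.

We turn to \eqref{F2} and~\eqref{F3}. By~(S1), the carriers that cross a
block~$B$ have total rate at most~$\mu_B$ before its pulse, $1$ during its pulse,
and $\mu_B$ afterwards. The only exception is that the rate in $\Bin$ drops to
zero at time~$\omega$, when the feeders in that block have finished their
bursts. In particular, the cells that are used by carriers only are used at rate
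at most~$1$.

If $c$ is a carrier that starts in~$B$ and $a_B<t<v_c$, then by~(S2) all
carriers that enter further down in~$B$ have rate zero at time~$t$. So $e(c)$
carries the whole carrier traffic of the block, and it does not idle.

A feeder~$c$ in~$B$ has rate zero during the pulse of~$B$, rate $1-\mu_B$ during
its burst, and rate at most $1/M$ at other times. During its burst the carriers
have total rate exactly~$\mu_B$. For a feedback feeder, whose burst takes place
on $[0,v_c]$, this holds because $v_c<\Delta\leq s_\cout$. Hence the two cells of
a feeder are used at rate at most~$1$. They are used at rate exactly~$1$ during
the pulse and the burst, and at all other times the queue of the feeder is empty.
\end{proof}

\subsection{Uniqueness and return}

The fluid model has no intrinsic time scale, so a small disturbance can run
round the loop in a short time and be amplified on every pass. We have to
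exclude that such disturbances destroy the scheduled solution. The reason why
they do not is that they cannot get past the blocks that are currently
saturated.

We order the classes by the value of $a_{B(c)}$, and within a block by the
position of their entry cells. By (S2) and~(S3), every class comes after the
other users of its entry cell, and every class except $\cin$ comes after its
predecessors. The last classes are $\cout$ and the feedback feeders. For any
fluid solution and any class~$c$, \eqref{F1} and~\eqref{F2} give
\begin{equation}\label{eq:xi}
	Q_c=Q_c(0)+\xi_c+Y_{e(c)},\qquad
	\xi_c(t):=(p_c-1)\,t+\sum_{c'}P_{c'c}T_{c'}(t)
	+\sum_{c'\neq c}m_{e(c)c'}T_{c'}(t).
\end{equation}
We will use three elementary facts.
\begin{enumerate}
\item[(O1)] By~\eqref{F3} and Skorokhod's reflection lemma,
	$Y_{e(c)}(t)=\max_{s\leq t}\bigl(-Q_c(0)-\xi_c(s)\bigr)^+$. Hence $T_c$ is
	determined by $Q_c(0)$ and the functions $T_{c'}$ of the predecessors of~$c$
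	and the other users of~$e(c)$.
\item[(O2)] Suppose that on some interval these classes~$c'$ have at most their
	nominal rates. Then $\xi_c$ has rate at most $\bar\rho-1$. So on that
	interval $Q_c$ decreases at rate at least $1-\bar\rho$ until it vanishes.
	From then on it stays zero, and $c$ has at most its nominal rate.
\item[(O3)] While a carrier~$c$ has $Q_c>0$, every class that enters further
	down in $B(c)$ has rate zero. Indeed, $e(c)$ is then fully used by carriers,
	and these all ride at least to the end of the block.
\end{enumerate}

\begin{lemma}\label{lem:unique}
The only fluid solution on $[0,\omega+4]$ with $Q(0)=q^*$ is $(Q^\circ,T^\circ)$.
\end{lemma}

\begin{proof}
Let $(Q,T)$ be such a solution, and suppose that $T=T^\circ$ on $[0,t_0]$ for
some $t_0\in[0,\omega+4)$. By continuity it suffices to show that $T=T^\circ$ on
$J:=(t_0,t_0+\delta]$ for some $\delta>0$. Call a block \emph{current} if
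$a_B\leq t_0<b_B$, and \emph{future} if $t_0<a_B$.

\emph{Step 1: current blocks.} Let $c$ be a carrier that starts in a current
block~$B$ and has $v_c>t_0$. We claim that $Q_c>0$ on~$J$ if $\delta$ is small.
If $a_B<t_0$, this follows from Lemma~\ref{lem:solution} and continuity.

If $a_B=t_0$, let $B'$ be the last block on the holding route of~$c$. Every
carrier~$c'$ that crosses~$B'$ has $Z_{c'}(t_0)=0$. For $c\neq\cin$ this holds
because $v_{c'}\leq b_{B'}=t_0$, and for $c=\cin$ it holds because $c'=\cout$ and
$t_0=0$. Since $Z_{c'}\geq0$, it follows from~\eqref{eq:ZR} that
\[
	T_{c'}(t)-T_{c'}(t_0)\leq\lambda_{c'}\,(t-t_0)\qquad\text{for all $t\geq t_0$.}
\]
The $M$ feeders of~$c$ in~$B'$ have non-empty queues at time~$t_0$, so their
entry cells do not idle on~$J$ if $\delta$ is small. Each of them therefore
passes on a mass of at least $(1-\mu)(t-t_0)$ between $t_0$ and $t\in J$. Thus
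$Q_c(t)\geq\bigl(M(1-\mu)-1\bigr)(t-t_0)$, which is positive by~\eqref{eq:M}.
This proves the claim.

By (S2) and~(O3), the following classes now have rate zero on~$J$: all feeders
in current blocks, and all carriers~$c$ that start in a current block and have
$u_c>t_0$.

\emph{Step 2: future blocks.} We show by induction, in the order of the classes,
that every class~$c$ that enters in a future block~$B$ and is not a feedback
feeder has an empty queue and at most its nominal rate on~$J$. Note that
$c\neq\cin$, because $\Bin$ is never a future block, and that $Q_c(t_0)=0$ by
Lemma~\ref{lem:solution}.

A predecessor of~$c$ is a feeder in a block~$B'\neq\Bout$ with $b_{B'}=a_B>t_0$.
Any other user of~$e(c)$ is a carrier~$c'$ that crosses~$B$, so by~(S1) it has
$b_{B(c')}>u_{c'}\geq a_B>t_0$. All these classes thus enter in current or future
blocks. In the first case they have rate zero on~$J$ by Step~1, and in the second
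case the induction hypothesis applies to them. The claim for~$c$ follows
from~(O2).

\emph{Step 3: the feedback.} If $\Bout$ is current, then $\cout$ has rate~$1$
on~$J$ by Step~1. Otherwise $\Bout$ is future. By Step~2, the rate of $\cout$
on~$J$ is then the total rate of its feeders, which lie in a single block with
pulse $[s_\cout,\omega]$. This rate is~$0$ if that block is current, by Step~1.
It is $\lambda_\cout$ if that block is future, since the queues of the feeders
then stay empty by Step~2. In all cases $T_\cout=T^\circ_\cout$ on~$J$ for
small~$\delta$. We now apply~(O1), first to the feedback feeders and then to the
remaining classes in order, and conclude that $T=T^\circ$ on~$J$.
\end{proof}

\begin{lemma}\label{lem:return}
Let $H:=\omega+5$. There are $\varepsilon_0,\beta>0$ such that for every fluid
solution on $[0,H]$ with $\norm{Q(0)-q^*}\leq\varepsilon_0$, there are
$\theta\leq H$ and $\chi\geq2$ with
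\[
	Q(\theta)=\chi\,q^*\qquad\text{and}\qquad
	\norm{Q(t)}\geq\beta\quad\text{for all $t\leq\theta$.}
\]
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ be small. By the Arzel\`a--Ascoli theorem and
Lemma~\ref{lem:unique}, we can choose $\varepsilon_0$ such that every solution
under consideration stays within $\varepsilon$ of $(Q^\circ,T^\circ)$ on
$[0,\omega+4]$. Below, the constants in $O(\varepsilon)$ depend only on the
network.

Put $t_1:=\omega+3$. In the scheduled solution at time~$t_1$, the feedback
feeders hold $3q^*$, the queue of $\cout$ holds $1-\lambda_\cout$, and all other
queues are empty. As long as $Q_\cout>0$, the class $\cout$ has rate~$1$, so
$Z_\cout$ decreases at rate $1-\lambda_\cout$. Hence $Q_\cout$ has a first
zero~$\theta$ after~$t_1$, and
\[
	1-\lambda_\cout-\varepsilon\leq\theta-t_1\leq1+O(\varepsilon).
\]
In particular, $\theta<H$.

By~(O3), the feedback feeders have rate zero on $[t_1,\theta]$. On this interval
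we can therefore apply~(O2), in order, to all classes other than $\cout$ and the
feedback feeders. Suppose that the classes before~$c$ have at most their nominal
rates from a time $t_1+O(\varepsilon)$ on. At that time $Q_c=O(\varepsilon)$,
because $Q_c(t_1)\leq\varepsilon$ and $Q_c$ is Lipschitz. So after a further time
$O(\varepsilon)$, class~$c$ has an empty queue and at most its nominal rate, and
this remains so until~$\theta$. For small~$\varepsilon$, it follows that only the
feedback feeders hold any mass at time~$\theta$.

The feedback feeders all have the same function $\xi_c=\xi$ in~\eqref{eq:xi}. In
the scheduled solution their entry cells idle between the initial burst and
time~$\omega$, so for small~$\varepsilon$ they have $Y_{e(c)}(\theta)>0$.
By~(O1), each of them then holds the same mass
$\xi(\theta)-\min_{s\leq\theta}\xi(s)$. Thus $Q(\theta)=\chi q^*$ for
some~$\chi$. Their queues do not decrease on $[t_1,\theta]$, so for
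small~$\varepsilon$ they hold at least $2q^*$ throughout this interval. In
particular, $\chi\geq2$.

Finally, $Q^\circ$ vanishes nowhere on $[0,\omega+4]$. Otherwise we could
continue it from a zero with all queues empty and all rates nominal, which
contradicts Lemma~\ref{lem:unique}. Hence $\beta:=\frac12\min_t\norm{Q^\circ(t)}$
has the required property when $\varepsilon\leq\beta$.
\end{proof}

\subsection{Transience of the Markov chain}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We take the network of Proposition~\ref{prop:schedule}, with $M$ as
in~\eqref{eq:M}, so that $\bar\rho<\rho$. Let
$\varepsilon:=\min(\varepsilon_0,\beta)/2$, and note that
$\varepsilon<\norm{q^*}$. Call a state \emph{$N$-good} if its queue length
vector satisfies $\norm{N^{-1}\hQ-q^*}\leq\varepsilon$. Let $C$ and $\eta$ be
given by Lemma~\ref{lem:approx} for this~$\varepsilon$, for $H=\omega+5$ and for
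$\Gamma=2\norm{q^*}+L$. The argument below applies to any arrival
probabilities~$p'$ with $\norm{p'-p}\leq\eta$ that are positive wherever $p$ is.

First, $N$-good states with arbitrarily large~$N$ can be reached from the empty
state. Let one strand of $\cout$ receive a vehicle at every step. After a bounded
time these vehicles fill $\Bout$ and block all feedback feeders, while their own
queues stay bounded. Then let each feedback feeder receive $k$ vehicles, and let
there be no other arrivals. This has positive probability, and it leads to
$\hQ=Nq^*+O(1)$ with $N=kM/\lambda_\cin$.

Now start the chain in an $N$-good state. With probability at least $1-C/N$, its
scaled path stays within $\varepsilon$ of a fluid solution on $[0,H]$. This
solution starts within $2\varepsilon\leq\varepsilon_0$ of~$q^*$. By
Lemma~\ref{lem:return}, the state at time $\floor{N\theta}$ is $\chi N$-good for
some $\chi\geq2$, and $\norm{\hQ}\geq\beta N/2$ up to that time.

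We divide time into rounds. Round~$k$ starts in an $N_k$-good state and ends at
the first time at which the state is $N$-good for some $N\geq2N_k$. We let
$N_{k+1}$ be the largest such~$N$. The round \emph{succeeds} if it lasts at most
$HN_k$ steps and $\norm{\hQ}\geq\beta N_k/2$ throughout. By the previous
paragraph and the strong Markov property, all rounds succeed with probability at
least $1-\sum_kC/(2^kN_0)=1-2C/N_0$, which is positive for large~$N_0$.

On this event the rounds cover all times, and any time~$t$ in round~$k$ satisfies
$t\leq H(N_0+\dots+N_k)\leq2HN_k$. Therefore $\norm{\hQ(t)}\geq\beta t/(4H)$ for
all~$t$. Since the chain is irreducible, it is transient, and it grows linearly
with positive probability from every initial state. A transient chain visits each
finite set only finitely often, so $\norm{X(t)}\to\infty$ almost surely.
\end{proof}

\section{Related models}
\label{sec:related}

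\subsection{A single ring with re-entry}

Different lines in our construction have no cells in common, so the proof is
unchanged if all of them are placed on the same ring. Together with
Theorem~\ref{thm:main}(a), this shows that $\rho^*(h)$ is also the critical load
for a \emph{single} roundabout that each vehicle may enter up to $h$ times, at
arbitrary on-ramps. In particular, the theorem of~\cite{SKMB} can fail at loads
just above $\rho^*(2)$ once vehicles may leave the ring and rejoin it once through
bypass roads.

\subsection{Roads that do not merge}

In our examples, $M$ strands lead to the same on-ramp. This is not essential.
Replace each carrier by $M$ copies with adjacent entry cells and a common exit,
and let each copy be supplied by one strand. Then every road joins one off-ramp
to one on-ramp, and no queue receives more than one vehicle per step.

Given a fluid solution of the new network, add up $Q$ and $T$ over the copies of
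each carrier. If the sum of the queues is positive, then one of the $M$ entry
cells is fully used. All its users go on to the last of these cells, which
therefore does not idle either. So the sums form a fluid solution of the original
network, and the proof of Theorem~\ref{thm:main}(b) applies to the summed queue
lengths.

\subsection{Short rides}

The rings in our examples grow as $\rho\downarrow\rho^*(h)$, and this cannot be
avoided. If all rides have length less than~$n$, then $x_{ik}=0$ for $k\geq n$,
and the inequality of the arithmetic and geometric means gives
$\Pi\leq(1+\bar\rho/(n\sigma))^n$. Write $\Lambda:=\log(h/(h-1))$. By
Proposition~\ref{prop:stable}, a network of depth at most~$h$ with $\bar\rho<1$
is then stable whenever
\[
	\frac{\bar\rho}{1-\bar\rho}<n\,\bigl(e^{\Lambda/n}-1\bigr).
\]
The right-hand side exceeds $\Lambda+\Lambda^2/(2n)$. So for fixed~$h$, an
unstable network with load $\rho^*(h)+\varepsilon$ must allow rides whose length
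is at least of order $1/\varepsilon$ as $\varepsilon\downarrow0$.

\section{Concluding remarks}
\label{sec:conclusion}

We have determined the largest load that guarantees stability of a network of
slotted rings in which vehicles make at most $h$ rides. For $h=1$, every load
below~$1$ suffices by~\cite{SKMB}. For $h\geq2$, the answer is the solution of
$h\,(1-e^{-\rho/(1-\rho)})=1$, and the critical load itself is still safe. This
is a worst-case statement: a particular network may well be stable at much higher
loads.

Our examples use many roads between the rings, and we do not know the critical
load when their number is limited. The simplest such case is that of two
roundabouts joined by one road in each direction. We have also assumed that the
connecting roads can hold any number of vehicles. With finite roads, a queue can
spill back onto the previous ring, and our results do not cover that model.

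\appendix

\section{Fluid approximation}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
The ride length and the next class of the $k$th class-$c$ vehicle to enter a ring
can be drawn in advance, as an i.i.d.\ sequence in~$k$. Let $A_c(k)$ be the
number of external class-$c$ arrivals in the first $k$ steps. Let $\Phi_{cc'}(k)$
be the number of transfers to class~$c'$, and $V_{ic}(k)$ the number of uses of
cell~$i$, in the first $k$ rides of class~$c$. These are random walks whose steps
have finite variance and means $p'_c$, $P_{cc'}$ and $m_{ic}$, respectively.

For $\zeta>0$, let $G(N,\zeta)$ be the event that each of the following
quantities is at most~$\zeta N$:
\begin{itemize}
\item the deviations $\norm{A_c(k)-p_ck}$, $\norm{\Phi_{cc'}(k)-P_{cc'}k}$ and
	$\norm{V_{ic}(k)-m_{ic}k}$, for all $k\leq NH$;
\item the lengths of the first $\floor{NH}$ rides of each class, and the
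	remaining ride lengths of the vehicles that are on a ring at time~$0$.
\end{itemize}
If $\norm{p'-p}\leq\zeta/(2H)$, then Kolmogorov's maximal inequality and
Chebyshev's inequality give $\PP(G(N,\zeta))\geq1-C_\zeta/N$, with a constant
$C_\zeta$ that depends neither on~$p'$ nor on the initial state.

Let $\hT_c(t)\leq t$ be the number of class-$c$ vehicles that leave their queue
before time~$t$, and let $\hY_i(t)$ be the number of times before~$t$ at which
cell~$i$ is not used. At most $2L$ rides are in progress at time $0$ or at
time~$t$. Hence on $G(N,\zeta)$ we have, for all integers $t\leq NH$,
\begin{align*}
	\hQ(t)&=\hQ(0)+p\,t-(I-P^\top)\,\hT(t)+O(\zeta N+1),\\
	\hY_i(t)&=t-\sum\nolimits_cm_{ic}\hT_c(t)+O(\zeta N+1),
\end{align*}
with constants that depend only on the network. Moreover, $\hT$ and $\hY$ are
non-decreasing, $\hY_{e(c)}(t+1)=\hY_{e(c)}(t)$ whenever $\hQ_c(t)>0$, and all
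three processes have bounded increments.

We claim that there are $\zeta$ and $N_1$ such that for $N\geq N_1$, every path
with these properties and with $\norm{\hQ(0)}\leq\Gamma N$ is, after scaling,
within $\varepsilon$ of a fluid solution. If not, there is a sequence of
exceptional paths with $\zeta\to0$ and $N\to\infty$. By the Arzel\`a--Ascoli
theorem, the scaled paths $N^{-1}(\hQ,\hT,\hY)(\floor{Nt})$ converge along a
subsequence, uniformly on $[0,H]$, to a continuous limit $(Q,T,Y)$.

The two displayed equations show that the limit satisfies \eqref{F1}
and~\eqref{F2}. If $Q_c>0$ on a compact interval, then the same is eventually true
for the scaled paths, so $Y_{e(c)}$ is constant on that interval. This
gives~\eqref{F3}. The limit is thus a fluid solution, which is a contradiction.
The lemma follows with $\eta:=\zeta/(2H)$ and $C:=\max(C_\zeta,N_1)$.
\end{proof}

\end{document}
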